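# LOWER BOUNDS FOR LARGE-UPDATE KERNEL-BASED INTERIOR-POINT METHODS FOR $P_*(\kappa)$-LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lesaja and Roos proved that the large-update interior-point method with the logarithmic kernel solves a $P_*(\kappa)$-linear complementarity problem in $O((1+2\kappa)n\log\frac n\epsilon)$ iterations. We show that no choice of step sizes can lower the exponent of $n$ or of $\kappa$ in this bound. Fix $\eta\in(0,1)$ and put $N=(1+4\kappa)n$. For all large $n$ and all $\kappa\ge0$ with $N\le n^{1/\eta}$, we give an explicit problem on which the method, started on the central path, needs more than $N^{1-\eta}$ iterations, whichever positive step sizes it takes. For $\kappa=0$ the problem is monotone. We also show that the exponent of $n$ in each of the ten large-update bounds of Lesaja and Roos is sharp, for fixed kernel parameters, if no step may increase a variable by more than a constant factor.

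**Key words.** linear complementarity problem, $P_*(\kappa)$-matrix, interior-point method, kernel functions, lower bounds

**AMS subject classifications.** 90C33, 90C51, 90C60

## 1. Introduction

We study the linear complementarity problem (LCP) of finding $x,s\in\mathbf R^n$ with

$$s=Mx+b,\qquad xs=0,\qquad x,s\ge0,\tag{1}$$

where the product $xs$ is taken componentwise. The matrix $M$ belongs to the class $P_*(\kappa)$ of Kojima et al. [6]. The case $\kappa=0$ is the monotone LCP.

A path-following interior-point method (IPM) aims Newton steps at a point of the central path and then moves this target. With small updates of the target, $O((1+\kappa)\sqrt n\log\frac n\epsilon)$ steps suffice. With large updates and the classical Newton direction, the known bound is worse by a factor $\sqrt n$, although large updates are preferred in practice. This discrepancy is often called the irony of IPMs.

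One response has been to change the direction. Peng, Roos, and Terlaky [11] used self-regular kernel functions, Bai, El Ghami, and Roos [3] introduced eligible kernel functions, and Ai and Zhang [1] split the direction into two parts. Lesaja and Roos [7] analyzed all eligible kernels for $P_*(\kappa)$-LCPs. For ten kernels they obtained large-update bounds of the form $(1+2\kappa)n^\gamma$, up to logarithms, with $\frac12\le\gamma\le1$. The logarithmic kernel has $\gamma=1$. Since these are upper bounds, they leave open whether the differences between kernels are real, and whether a good line search would remove them.

The lower bounds that we know of do not decide this. For linear optimization, Todd and Ye [12] showed that long-step primal-dual methods can need order $n^{1/3}$ iterations to reduce the gap by a constant factor. Theirs is the closest earlier result. Redundant Klee–Minty cubes [5] led to a bound with exponent arbitrarily close to $\frac12$ for a predictor-corrector method [10]. Allamigeon et al. [2] obtained exponential bounds from data of doubly exponential magnitude. However, an argument that uses only the shape of the central path also applies to small-update methods. For monotone problems it therefore cannot give more than order $\sqrt n$ steps per halving of the gap. As for $\kappa$, Ma, Végh, and Vladu [8] recently showed that $O(n^{9/8}\sqrt{1+\kappa})$ suitably targeted Newton steps halve the gap. So the factor $1+2\kappa$ is not a property of the problem class either.

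Our goal is to show that the large-update bounds describe the method itself. Put $N=(1+4\kappa)n$.

- For eligible kernels with a logarithmic barrier term, including the classical one, we prove the lower bound $N^{1-\eta}$ for every fixed $\eta\in(0,1)$, provided that $n$ is large and $N\le n^{1/\eta}$ (Theorem 6.4). The positive step sizes are arbitrary. They may come from an exact line search or be planned for the whole run, and the iterates need not stay in any neighborhood.
- For the other kernels tabulated in [7], with fixed parameters, we match the exponent of $n$, provided that no step increases a variable by more than a constant factor (Theorems 7.3 and 7.4). All step sizes analyzed in [7] have this property.

The matrix that we use is a block version of the one with which Murty [9] showed that complementary pivoting can take exponential time. It folds an interval repeatedly by absolute values, a device also familiar from [4]. Our contribution is the analysis of damped Newton steps on it. Roughly, a step of size $\alpha$ removes an amount $N\alpha^2$ from a few products $x_is_i$, while centering restores only an amount $\alpha$.

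Section 2 defines the problems. Sections 3 and 4 recall the method and the kernels, and section 5 analyzes one step. Section 6 treats logarithmic barrier terms and section 7 the remaining kernels. Section 8 concludes.

We write $\mathbf e$ for the all-ones vector and $a_+=\max\{a,0\}$. A superscript $+$ marks a value after a step. Logarithms are natural. The letters $c$ and $C$ denote positive constants that may change from line to line. These constants, and the meaning of "large $n$," depend only on the kernel and on the parameters declared fixed. They never depend on $n$, $\kappa$, or the step sizes.

## 2. A family of $P_*(\kappa)$-LCPs

A matrix $M$ is in $P_*(\kappa)$ if

$$x^TMx\ge-4\kappa\sum_i\big(x_i(Mx)_i\big)_+\qquad\text{for all }x\in\mathbf R^n.$$

Take positive integers $n_0,K,L$ with $n_0+KL\le n$, and reals $G,A>0$ and $\omega\ge0$. We divide the $n$ complementary pairs into three groups:

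- $n_0$ *drivers*, with index set $\mathcal D$;
- $L$ *layers* of $K$ pairs each, indexed by $(j,i)$ with $1\le j\le L$ and $0\le i<K$;
- the remaining pairs, if any, called *spectators*.

For each pair in a layer put

$$r=\tfrac{\sqrt K}2(s+x),\qquad u=\tfrac{\sqrt K}2(s-x),\qquad w=r^2-u^2=Kxs.$$

Then $x,s>0$ if and only if $r>|u|$. Define

$$y_0=\frac G{n_0}\sum_{i\in\mathcal D}x_i,\qquad y_j=\frac1K\sum_i r_{ji},\qquad a_j=A\left(\tfrac34\right)^j.$$

The linear equations of our LCP are

$$s_i=x_i\ \text{ for drivers and spectators},\qquad u_{ji}=y_{j-1}-a_j-i\omega.\tag{2}$$

Since $r=\sqrt{u^2+w}$, the quantity $y_j$ is a smoothed version of $|y_{j-1}-a_j|$.

**LEMMA 2.1.** *The equations (2) can be written as $s=Mx+b$ with $M$ unit lower triangular. Every positive vector equals $xs$ for exactly one strictly feasible point. If $G^2\le(1+4\kappa)n_0$, then $M\in P_*(\kappa)$.*

*Proof.* We have $s_{ji}=x_{ji}+2u_{ji}/\sqrt K$ and $r_{ji}=\sqrt Kx_{ji}+u_{ji}$. Hence $y_j-y_{j-1}-K^{-1/2}\sum_ix_{ji}$ is constant. Row $(j,i)$ of $M$ therefore has the entry $1$ on the diagonal, $2/K$ in the columns of earlier layers, $2G/(n_0\sqrt K)$ in the columns of the drivers, and $0$ elsewhere.

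Given the products, the drivers and spectators are their square roots. The layers are then determined in turn by (2) and $r=\sqrt{u^2+w}$.

For the last claim let $x$ be arbitrary and $s=Mx$, so that (2) holds without its constant terms. By the Cauchy–Schwarz inequality,

$$\sum_ix_{ji}s_{ji}=\frac1K\sum_ir_{ji}^2-y_{j-1}^2\ge y_j^2-y_{j-1}^2,\qquad y_0^2\le(1+4\kappa)\|x_{\mathcal D}\|^2.$$

Summing over $j$ gives $x^TMx\ge\|x_{\mathcal D}\|^2-y_0^2\ge-4\kappa\|x_{\mathcal D}\|^2$. This suffices, because $x_i(Mx)_i=x_i^2$ for $i\in\mathcal D$. $\square$

For $K=n_0=G=1$ and no spectators, $M$ is Murty's matrix. We call the strictly feasible point with $xs=\mathbf e$ the *1-center*.

## 3. The generic IPM

Let $\psi$ be a kernel function. For a strictly feasible point and a *target* $\mu>0$, put $v=\sqrt{xs/\mu}$ and $\Psi(v)=\sum_i\psi(v_i)$. A *step* solves

$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=-\mu v\nabla\Psi(v)\tag{3}$$

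and moves to $(x^+,s^+)=(x,s)+\alpha(\Delta x,\Delta s)$. We allow every $\alpha>0$ for which the new point is positive.

The method of [7], called the *Algorithm* below, has a threshold $\tau$, an update parameter $\theta\in(0,1)$, and an accuracy $\epsilon$. It starts from a strictly feasible point with $\mu=x^Ts/n$ and $\Psi(v)\le\tau$, and proceeds as follows.

1. If $n\mu<\epsilon$, stop. Otherwise replace $\mu$ by $(1-\theta)\mu$.
2. While $\Psi(v)>\tau$, take a step with target $\mu$. Then return to 1.

We count steps, that is, inner iterations. By *large updates* we mean that $\theta$ is fixed and $1\le\tau\le\bar\tau n$ for a fixed $\bar\tau$.

**DEFINITION 3.1.** *Let $\Gamma\ge2$. A step is $\Gamma$-bounded if $x^+\le\Gamma x$ and $s^+\le\Gamma s$.*

This restriction is needed only in section 7. The step sizes $\alpha\le\bar\alpha$ of [7, Lemma 5.6], which include the default step size, are $2$-bounded. Indeed, by [7, Lemma 5.3] they satisfy $\alpha\|v\Delta x/x\|\le\min_iv_i$, and likewise for $s$.

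Shortening a step preserves both positivity and $\Gamma$-boundedness.

## 4. The kernel functions

An eligible kernel function $\psi:(0,\infty)\to[0,\infty)$ tends to infinity at both ends of its domain and satisfies

$$\psi(1)=\psi'(1)=0,\qquad\psi''>0,\qquad\psi'''<0,\qquad t\psi''(t)+\psi'(t)>0.$$

We do not need the remaining conditions in [7, section 4]. Put $\chi(t)=-t\psi'(t)$, so that the right-hand side of the second equation in (3) has entries $\mu\chi(v_i)$. The function $\chi$ is decreasing and vanishes at $1$. Since $\psi'$ is concave,

$$\chi(t)\ge-\psi''(1)\,t^2\qquad(t>0).\tag{4}$$

As in [7], $\varrho$ is the inverse of $\psi$ on $[1,\infty)$.

**DEFINITION 4.1.** *For $1\le q<\infty$, the kernel has order $q$ if $-\psi'(t)\le Ct^{-q}$ on $(0,1]$. Every kernel has order $\infty$.*

Order $1$ means that $\chi$ is bounded above. The logarithmic kernel $\frac{t^2-1}2-\log t$ has $\chi(t)=1-t^2$, and for it (3) is the classical Newton system.

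## 5. The analysis of one step

### 5.1. The equations of a step

In all our applications the drivers start at a common value $z$. By (3) they remain equal, and

$$z^+=z-\tfrac12\alpha\sqrt\mu\,\psi'(z/\sqrt\mu).\tag{5}$$

The same formula holds for spectators. Put $d_j=y_j^+-y_j$. We call $\ell=|d_0|=G|z^+-z|$ the *length* of the step.

For a pair in layer $j$, write $d=d_{j-1}$. Equation (3) becomes

$$u^+=u+d,\qquad r^+=r+\frac ur\,d+g,\qquad g=\frac hr,\qquad h=\tfrac12\alpha K\mu\chi(v).\tag{6}$$

By (4), and because $w\le r^2$,

$$h\ge-\tfrac12\alpha\psi''(1)w,\qquad g\ge-\tfrac12\alpha\psi''(1)\sqrt w.\tag{7}$$

Direct expansion of (6) gives

$$rr^+-uu^+=w+h\tag{8}$$

and $w^+=w-wd^2/r^2+g(2r^+-g)$. Hence

$$w^+\le w-\lambda+2g_+r^+,\qquad\text{where }\ \lambda:=w\min\{1,d^2/r^2\}.\tag{9}$$

We call $\lambda$ the *loss* of the pair. Finally, put $\bar g_j=\frac1K\sum_i|g_{ji}|$ and $\bar g=\sum_j\bar g_j$. Averaging (6) over a layer shows that $|d_j|\le|d_{j-1}|+\bar g_j$, so

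$$|d_j|\le\ell+\bar g\qquad(0\le j\le L).\tag{10}$$

### 5.2. A long step causes a loss

If all $w$ were negligible, a displacement would pass through the layers undiminished. But the layers would also fold $y_L$ into a very short interval. The next lemma makes this conflict quantitative.

Put $\xi=1/(100L)$. For a given step, call a pair in a layer *blunt* if $w\ge\xi r^2$ and $r\ge\xi\ell$ before the step.

**LEMMA 5.1.** *Suppose that $y_0,y_0^+\in[0,A]$, that $\ell>0$, and that*

$$K\omega\le\xi\ell,\qquad a_{L+1}\le\xi\ell,\qquad\bar g\le\ell/100.$$

*Let $\mathcal B$ be the set of blunt pairs $(j,i)$ with $|d_{j-1}|\ge\ell/2$. Then every pair in $\mathcal B$ has $\lambda\ge\xi^3\ell^2$, and*

$$\sum_{\mathcal B}r_{ji}\ge\frac{\xi K\ell}{400}.\tag{11}$$

*Proof.* The first claim follows from $\lambda=(w/r^2)\min\{r^2,d^2\}$.

Suppose that (11) fails. Let $B_j$ be the sum of $r_{ji}/K$ over the blunt pairs of layer $j$. The fraction of blunt pairs in that layer is at most $B_j/(\xi\ell)$. A pair that is not blunt has either $r<\xi\ell$, or $w<\xi r^2$ and hence $|u|/r>1-\xi$. In both cases

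$$r\le\max\{2|u|,\xi\ell\},\qquad w/r\le2\xi|u|+\xi\ell.\tag{12}$$

We first bound $|d_L|$ from below. Fix a layer $j$ and put $d=d_{j-1}$. By (10), $|d|\le2\ell$. The values of $u$ within the layer differ by at most $\xi\ell$. There are two cases.

- Some pair has $|u|\le\xi\ell$. Then all pairs have $|u|\le2\xi\ell$. By (12), a pair that is not blunt has $r\le4\xi\ell$, so $r^+-r\ge|u+d|-r\ge|d|-6\xi\ell$.
- All pairs have $|u|>\xi\ell$. Then all $u$ have the same sign, and a pair that is not blunt has $|u|/r>1-\xi$. By (6), such a pair satisfies $\pm(r^+-r)\ge|d|-2\xi\ell-|g|$, where the sign is that of $ud$.

In either case, one choice of sign gives $\pm(r^+-r)\ge|d|-6\xi\ell-|g|$ for all pairs that are not blunt. Blunt pairs satisfy $\pm(r^+-r)\ge-|d|-|g|\ge|d|-4\ell-|g|$. Averaging over the layer yields

$$|d_j|\ge|d_{j-1}|-6\xi\ell-\bar g_j-4B_j/\xi.$$

If $|d_0|,\dots,|d_{j-1}|\ge\ell/2$, then $B_1+\dots+B_j<\xi\ell/400$, because (11) fails. It follows that $|d_j|\ge(1-0.06-0.01-0.01)\ell$. By induction,

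$$|d_L|\ge0.9\,\ell\qquad\text{and}\qquad\sum_jB_j\le\ell/100.\tag{13}$$

Next we bound $|d_L|$ from above. Put

$$e_j=\max\{0,\ y_j-2a_{j+1},\ y_j^+-2a_{j+1}\},$$

so that $e_0=0$. All $y_j$ and $y_j^+$ are nonnegative. Hence in layer $j$ both $|u|$ and $|u^+|$ are at most $a_j+e_{j-1}+\xi\ell$. The definition of $w$ and (8) give

$$r\le|u|+w/r,\qquad r^+\le|u^+|+w/r+|g|.$$

We use $w/r\le r$ for blunt pairs and (12) for the others, and obtain

$$\max\{y_j,y_j^+\}\le(1+2\xi)(a_j+e_{j-1}+\xi\ell)+\xi\ell+B_j+\bar g_j.$$

Since $(1+2\xi)a_j\le2a_{j+1}$, this implies

$$e_j\le(1+2\xi)e_{j-1}+3\xi\ell+B_j+\bar g_j.$$

As $(1+2\xi)^L\le2$, we get $e_L\le2(0.03+0.01+0.01)\ell$. Therefore

$$|d_L|\le\max\{y_L,y_L^+\}\le2a_{L+1}+e_L\le0.12\,\ell,$$

which contradicts (13). $\square$

## 6. Complexity of the Algorithm with arbitrary step sizes

### 6.1. Runs

In this subsection $\psi$ is any eligible kernel. We take $A=G$ and $n_0\ge0.9n$, and start at the 1-center, where $z=1$.

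Fix $0<\underline\mu\le\bar\mu<1$. There are constants $c_1,c_2>0$ such that

$$c_1\le\tfrac12\sqrt\mu\,\psi'(z/\sqrt\mu)\le c_2\qquad\text{for }z\in[\bar\mu^{1/4},1],\ \mu\in[\underline\mu,\bar\mu].$$

Put

$$\alpha_0=\min\{1,1/\psi''(1)\},\qquad\zeta=\max\{\tfrac34,\ \bar\mu^{1/4},\ 1-c_1\alpha_0\}<1.$$

A *run* is a finite sequence of steps from the 1-center, with targets in $[\underline\mu,\bar\mu]$, along which $z\ge\zeta$. It is *complete* if it ends with $z=\zeta$. By (5), $z$ decreases along a run, and

$$c_1G\alpha_k\le\ell_k\le c_2G\alpha_k,\qquad\sum_k\alpha_k\le\alpha_0,\qquad\sum_k\ell_k\le(1-\zeta)G.\tag{14}$$

The last inequality is an equality for a complete run.

**LEMMA 6.1.** *Consider the Algorithm with large updates and $\epsilon\le1$, started at the 1-center. Put $\bar\mu=1-\theta$ and $\underline\mu=\frac9{16}(1-\theta)\varrho(2\bar\tau)^{-2}$. If $n$ is large and the Algorithm stops after $T$ steps, then there is a complete run with at most $T$ steps. If the steps of the Algorithm are $\Gamma$-bounded, so are those of the run.*

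*Proof.* The Algorithm stops or updates $\mu$ only when $\Psi(v)\le\tau$. At such a moment $n_0\psi(z/\sqrt\mu)\le\bar\tau n$, so $z/\sqrt\mu\le\varrho(2\bar\tau)$. Thus, while $z\ge\frac34$, all targets lie in $[\underline\mu,\bar\mu]$, and the Algorithm cannot stop if $n\underline\mu\ge1$. Hence some step brings $z$ to $\zeta$ or below. Shorten the first such step so that it ends at $z=\zeta$, and discard the later steps. $\square$

### 6.2. Control of the centering term

For the rest of this section $\psi$ has order $1$. Fix $\eta\in(0,1)$ and put $\sigma=\eta/10$. Assume that $n$ is large and $N=(1+4\kappa)n\le n^{1/\eta}$. We choose

$$\begin{gathered}K=\lceil N^{\sigma/2}\rceil^2,\qquad L=\lceil4\log N\rceil,\qquad n_0=n-KL,\\ A=G=\big\lfloor\sqrt{(1+4\kappa)n_0}\big\rfloor,\qquad\omega=K^2/G.\end{gathered}\tag{15}$$

Then $n_0\ge0.9n$, $N/2\le G^2\le N$, and $a_{L+1}\le1/G$. By Lemma 2.1, $M\in P_*(\kappa)$. The entries of $M$ and $b$ are rationals with $O(\log N)$ bits.

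With unrestricted step sizes, an iterate may land close to a corner $x=s=0$ of one pair. The term $g=h/r$ is then large, and the next step can increase $w$ sharply. We show that $r$ cannot become arbitrarily small. The offsets $i\omega$ then ensure that at most one pair per layer has a large $g$.

Put $r_0=c_3K/G$, where $c_3=\underline\mu\min\{1/32,\ \chi(\frac12)/(16c_2)\}$, and consider the property

$$r\ge r_0\quad\text{and}\quad w\le G^2/K^2\qquad\text{for every pair in the layers}.\tag{16}$$

It holds at the 1-center, where $w=K$.

**LEMMA 6.2.** *Suppose that (16) holds before a step of a run. Then $\bar g\le CL\ell/K$, and every pair in the layers satisfies $|g|\le C\ell$ and $r^+\ge r_0$.*

*Proof.* Since $\chi$ is bounded above, (6) and (14) give $h\le CK\ell/G$. With $r\ge r_0$ this gives $g\le C\ell$. In each layer, all pairs but at most one have $r\ge|u|\ge\omega/2$, and for these $g\le C\ell/K$. By (7), (14), and (16), every pair has $g\ge-C\ell/K$. This proves the bounds on $|g|$ and $\bar g$. For large $n$ we obtain $\bar g\le\ell/100$, and then $|d|\le2\ell$ by (10).

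It remains to bound $r^+$. Since $\chi$ is decreasing, (14) and the choice of $c_3$ give

$$h\ge8r_0\ell\qquad\text{whenever }v\le\tfrac12.\tag{17}$$

Suppose first that $r\le2r_0$. Then $v^2=w/(K\mu)\le CK/G^2$, so $v\le\frac12$. By (17), $g\ge4\ell\ge|d|$, and hence $r^+\ge r\ge r_0$.

If $r>2r_0$ and $r^+\ge r/2$, there is nothing to prove. So suppose that $r^+<r/2$. By (8), $2rr^+\ge w+h$.

If $v\le\frac12$, then $g>0$, so $r/2<r-r^+\le|d|\le2\ell$. Thus $r^+\ge h/(8\ell)\ge r_0$ by (17).

If $v>\frac12$, then (7) and $\alpha\le\alpha_0$ give $w+h\ge w/2\ge K\underline\mu/8$. They also give $r-r^+\le2\ell+\sqrt w/2\le G$, so $r\le2G$. Thus $r^+\ge K\underline\mu/(32G)\ge r_0$. $\square$

### 6.3. The lower bound

We use the potential

$$\Phi=\frac1K\sum_{j,i}w_{ji}^{1+\sigma}.$$

The exponent slightly above $1$ makes the losses in Lemma 5.1 outweigh the gains of the pairs near their corners.

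**LEMMA 6.3.** *If (16) holds before a step of a run, then*

$$\Phi^+\le\Phi+CK^4G^{2\sigma}\alpha-\ell^{2+2\sigma}/K.\tag{18}$$

*Proof.* For each pair put $\beta=2g_+r^+$. Since $0\le\lambda\le w$, inequality (9) and the mean value theorem give

$$(w^+)^{1+\sigma}\le w^{1+\sigma}-w^\sigma\lambda+2\beta(w+\beta)^\sigma.$$

By Lemma 6.2 and (10), $r^+\le r+C\ell$. If $r\ge\ell$, then $\beta\le Ch_+\le CK\alpha$ and $w+\beta\le G^2$. If $r<\ell$, then $\beta\le C\ell|g|$ and $w+\beta\le C\ell^2$. Summing over all pairs and using $\bar g\le CL\ell/K$, we obtain

$$\Phi^+\le\Phi+CLKG^{2\sigma}\alpha+\frac1K\Big(C_1L\ell^{2+2\sigma}-\sum_{j,i}w_{ji}^\sigma\lambda_{ji}\Big)\tag{19}$$

for a constant $C_1$.

Suppose that $\ell\ge K^4/G$. Since $K\ge100L$ for large $n$, Lemma 5.1 applies. Pairs in $\mathcal B$ have $w^\sigma\ge\xi r^{2\sigma}$, and $t\mapsto t^{2\sigma}$ is subadditive. Therefore

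$$\sum w^\sigma\lambda\ge\xi^4\ell^2\Big(\sum_{\mathcal B}r\Big)^{2\sigma}\ge cL^{-5}K^{2\sigma}\ell^{2+2\sigma}\ge(C_1L+1)\ell^{2+2\sigma}.$$

The last inequality holds for large $n$, because $K^{2\sigma}\ge N^{2\sigma^2}$. Now (18) follows from (19).

Suppose instead that $\ell<K^4/G$. Then $\ell\le1$, and for large $n$,

$$(C_1L+1)\ell^{2+2\sigma}/K\le\ell^2\le c_2K^4\alpha$$

by (14). Again (18) follows from (19). $\square$

**THEOREM 6.4.** *Fix an eligible kernel of order $1$ and $\eta\in(0,1)$. Let $n$ be large, and let $\kappa\ge0$ satisfy $N=(1+4\kappa)n\le n^{1/\eta}$. On the $P_*(\kappa)$-LCP given by (2) and (15), started at the 1-center, the following hold for every choice of positive step sizes that keeps the iterates positive.*

*(i) If the targets lie in a fixed interval $[\underline\mu,\bar\mu]\subset(0,1)$, then more than $N^{1-\eta}$ steps are needed to halve $x^Ts$.*

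*(ii) The Algorithm with large updates and $\epsilon\le1$ takes more than $N^{1-\eta}$ steps.*

*Proof.* We first show by induction that (16) holds throughout every run. Suppose that it holds before each of the first $k$ steps. Initially $\Phi=LK^{1+\sigma}$. Summing (18) and using (14), we find that after these steps

$$\Phi+\frac1K\sum_{l\le k}\ell_l^{2+2\sigma}\le CK^4G^{2\sigma},\tag{20}$$

with $C$ independent of $k$. Hence every pair has $w\le CK^5G^{2\sigma}$. This is at most $G^2/K^2$, because $K^7G^{2\sigma}=O(N^{8\sigma})$ and $8\sigma<1$. Lemma 6.2 gives $r\ge r_0$, which completes the induction.

For a complete run with $T$ steps, convexity and (20) give

$$T^{-1-2\sigma}\big((1-\zeta)G\big)^{2+2\sigma}\le\sum_k\ell_k^{2+2\sigma}\le CK^5G^{2\sigma}.$$

Thus $T^{1+2\sigma}\ge cN^{1-5\sigma}$, and so $T\ge cN^{1-7\sigma}>N^{1-\eta}$.

Part (ii) now follows from Lemma 6.1. For part (i), note that $x^Ts\ge n_0z^2>n/2$ while $z\ge\zeta$. A sequence that halves the gap can therefore be truncated to a complete run. $\square$

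*Remark 6.5.* Part (i) also holds if each target is $x^Ts/n$ times a factor in a fixed interval $[\beta_1,\beta_2]\subset(0,1)$, as in the usual wide-neighborhood methods. By (20), the layers contribute at most $L+\Phi=O(N^{5\sigma})=o(n)$ to the gap during a run. By induction, the targets then lie in $[\beta_1/2,(1+\beta_2)/2]$ while $z\ge\zeta$.

*Remark 6.6.* Since $\eta$ is arbitrary, no step-size rule gives this Algorithm a bound $O((1+\kappa)^{\gamma_1}n^{\gamma_2}\log\frac n\epsilon)$ with $\gamma_1<1$ or with $\gamma_2<1$. For $\gamma_2<1$ take $\kappa=0$. For $\gamma_1<1$ take $N=n^{1/\eta}$ with $\eta$ small.

## 7. Lower bounds for the other eligible kernel functions

### 7.1. A general bound

If $\chi$ is unbounded, the proof of Lemma 6.2 does not apply. We now fix $\Gamma$ and consider $\Gamma$-bounded steps. It then suffices to take $K=1$ and $\omega=0$. Put $E=\sum_jw_j$ and $H=\max_j|h_j|$.

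By (3), each pair in the layers satisfies $\frac12(x^+/x+s^+/s)=1+h/w$. Boundedness of the step and the arithmetic-geometric mean inequality therefore give

$$|h|\le\Gamma w,\qquad v^+\le\Gamma v,\qquad v^+\le v-\tfrac12\alpha\psi'(v).\tag{21}$$

**LEMMA 7.1.** *Every $\Gamma$-bounded step with $y_0,y_0^+\in[0,A]$ satisfies*

$$\xi^3\ell^2\le E-E^++3\Gamma LH+a_{L+1}^2.$$

*Proof.* Since $r^+\le\Gamma r$, inequality (9) gives $E-E^+\ge\sum_j\lambda_j-2\Gamma LH$. By (21), $g^2\le h^2/w\le\Gamma H$, so $\bar g\le L\sqrt{\Gamma H}$.

If $\xi\ell>\max\{\sqrt{\Gamma H},a_{L+1}\}$, then Lemma 5.1 applies and $\sum_j\lambda_j\ge\xi^3\ell^2$. Otherwise $\xi^3\ell^2\le\Gamma H+a_{L+1}^2$. The claim follows in both cases. $\square$

**LEMMA 7.2.** *Let $\psi$ have order $q\in[1,\infty]$, and let $\mu_*>0$. Consider $T$ consecutive $\Gamma$-bounded steps with $\alpha_k\le1$ and targets in $[c\mu_*,C\mu_*]$, along which $y_0\in[0,A]$ and all $w_j\le C\mu_*$. Put*

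$$D=\sum_k\alpha_k,\qquad S=\mu_*^{-1/2}\sum_k\ell_k.$$

*If $D\ge c$ and $Ta_{L+1}^2\le C\mu_*$, then, with $1/\infty=0$,*

$$T\ge c\,(S/L^2)^{1+1/q}\,D^{-1/q}.$$

*Proof.* We claim that $H\le C\mu_*\alpha^{2/(q+1)}$. For $q=\infty$ this follows from (21). Let $q<\infty$. If $v\le\alpha^{1/(q+1)}$, use $|h|\le\Gamma\mu v^2$. If $\alpha^{1/(q+1)}<v\le1$, use $|h|\le C\alpha\mu v^{1-q}$. If $v>1$, use (7). This proves the claim.

Now sum Lemma 7.1 over the steps. By the Cauchy–Schwarz inequality and concavity,

$$\frac{\xi^3S^2}T\le CL+CL\sum_k\alpha_k^{2/(q+1)}\le CL\,T^{1-2/(q+1)}D^{2/(q+1)}.$$

Solving for $T$ gives the result. $\square$

**THEOREM 7.3.** *Fix $\Gamma$ and an eligible kernel of order $q\in[1,\infty]$. Let $n$ be large, $\kappa\ge0$, $N=(1+4\kappa)n$, and $n\ge50\log N$. There is a $P_*(\kappa)$-LCP of dimension $n$ on which the Algorithm with large updates, $\epsilon\le1$, and $\Gamma$-bounded steps, started at the 1-center, takes at least*

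$$c\left(N/\log^4N\right)^{\frac12+\frac1{2q}}$$

*steps.*

*Proof.* Use (15), but with $K=1$ and $\omega=0$. By Lemma 6.1 it suffices to consider a complete run, and we may assume that it has $T\le N$ steps.

By (21), $w_j$ does not increase if $v_j\ge1$, and $w_j^+\le\Gamma^2\mu$ if $v_j<1$. Hence $w_j\le\Gamma^2$ throughout. By (14), Lemma 7.2 applies with $\mu_*=1$, $D=\Theta(1)$, and $S=\Theta(\sqrt N)$. $\square$

### 7.2. The kernel function $\psi_{10}$

For

$$\psi_{10}(t)=\frac{t^{p+1}-1}{p+1}+\frac{t^{1-q}-1}{q-1},\qquad0\le p\le1,\quad q>1,$$

the exponent of $n$ in [7, section 7.2] is $\frac{p+q}{q(1+p)}$. Theorem 7.3 matches it when $p=1$. For $p<1$ we use a small number of drivers, which fall further and further behind the target.

**THEOREM 7.4.** *Fix $p\in[0,1)$, $q>1$, $\Gamma$, $\theta$, and $\bar\tau$. Let $\tau=\bar\tau n$ and $\epsilon\le1/n$. For large $n$ there are a monotone LCP of dimension $n$ and a starting point, admissible in the sense of section 3, from which the Algorithm with kernel $\psi_{10}$ and $\Gamma$-bounded steps takes at least*

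$$c\left(n/\log^5n\right)^{\frac{p+q}{q(1+p)}}$$

*steps.*

*Proof.* Take $K=1$, $\omega=0$, and

$$n_0=\lceil\log^5n\rceil,\quad G=\sqrt{n_0},\quad Z=n^{1/4},\quad A=GZ,\quad L=\lceil12\log n\rceil.$$

The problem is monotone by Lemma 2.1, and $a_{L+1}\le n^{-3}$. Start with $z=Z$ and with all other products equal to $(n-n_0Z^2)/(n-n_0)=1-o(1)$. Then $\mu=x^Ts/n=1$ and $\Psi(v)=o(n)$, so the starting point is admissible.

Write $v_D$ and $v_S$ for the common values of $v$ on the drivers and on the spectators. Put

$$V=(n/n_0)^{1/(1+p)},\qquad\mu_*=Z^2/V^2.$$

*Step 1: the range of $\mu$.* Whenever $\Psi(v)\le\tau$, we have $v_D\le CV$ and $v_S\le C$. So while $z\ge Z/2$, we have $\mu\ge c\mu_*\ge n^{-2}$, and the Algorithm cannot stop. The exponent in the theorem is at most $1$, so we may assume that $z$ reaches $Z/2$ within $n$ steps. We consider only these steps, and shorten the last one so that it ends at $z=Z/2$. Throughout them $v_D\ge Z/2$, so $\frac12v_D^p\le\psi'(v_D)\le v_D^p$.

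*Step 2: the layers do not fall behind.* We claim that, from the first update on,

$$1\le v_S\le C,\qquad v_j\le v_S\quad(1\le j\le L),\tag{22}$$

and that all step sizes are $o(1)$. Property (22) holds after the first update. Later updates preserve it, by the bound on $v_S$ in Step 1.

Suppose that (22) holds before a step. Then $E\le CL\mu$ and $H\le C\mu$, so Lemma 7.1 gives $\ell\le CL^2\sqrt\mu$. By (5), $\ell\ge\alpha G\sqrt\mu/4$. Hence $\alpha\le CL^2/G=o(1)$.

The map $F(t)=t-\frac12\alpha\psi'(t)$ is therefore increasing on $[1/\Gamma,\infty)$, and it fixes $1$. Thus $v_S^+=F(v_S)\in[1,v_S]$. By (21), $v_j^+\le F(v_j)\le v_S^+$ if $v_j\ge1/\Gamma$, and $v_j^+\le1$ otherwise. This proves the claim.

*Step 3: the drivers do fall behind.* Before each step $\Psi(v)>\tau$, so at least one of the three groups contributes $\tau/3$ or more to $\Psi(v)$.

If the spectators do, then $v_S\ge1+c$, and the step multiplies their value by at most $e^{-c\alpha}$. This value starts below $1$, never increases, and stays at least $\sqrt\mu\ge1/n$. The sizes of these steps therefore sum to $O(\log n)$.

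If the layers do, then by (22) some $v_j<1$ has $v_j^{1-q}\ge cn/L$. The bound $|h|\le\Gamma w$ gives

$$\alpha\le Cv_j^{q+1}\le C(L/n)^{\frac{q+1}{q-1}}.$$

There are at most $n$ such steps, so their sizes sum to $o(1)$.

By (5), a step decreases $z$ by at most $\alpha Z^p$. Steps of these two kinds thus decrease $z$ by $o(Z)$ in total. Consequently there is a first step before which the drivers contribute at least $\tau/3$, and at that moment $z\ge3Z/4$. At that moment also $v_D\ge cV$, so $\mu\le C\mu_*$.

*Step 4: the count.* From that step on, $\mu=\Theta(\mu_*)$ and $v_D=\Theta(V)$. The remaining decrease of $z$ lies between $Z/4$ and $Z/2$, and $Z=\sqrt{\mu_*}\,V$. By (5), the remaining steps have

$$D=\Theta(V^{1-p}),\qquad S\ge GV/4\ge L^2V.$$

Lemma 7.2 applies, by Step 2 and because $na_{L+1}^2\le\mu_*$. It gives at least

$$cV^{1+1/q}\,V^{-(1-p)/q}=cV^{(p+q)/q}$$

steps, as claimed. $\square$

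### 7.3. Summary of results

Table 1 compares our lower bounds with the large-update bounds in [7, Table 2], using the numbering of that paper. The parameters $p$ and $q>1$ are fixed. The kernels $\psi_1$ and $\psi_9$ have order $1$. The kernels $\psi_2$ and $\psi_7$ have order $q$, while $\psi_3$ has order $2$ and $\psi_4$ has order $3$. For $\psi_5$ and $\psi_6$ we use order $\infty$. For $p=1$, the kernel $\psi_{10}$ equals $\psi_7$.

**TABLE 1.** *Large-update bounds. Upper bounds omit the factor $(1+2\kappa)\log\frac n\epsilon$. Lower bounds omit logarithmic factors and hold under the hypotheses of the theorem cited.*

| $i$ | $\psi_i(t)$ | Upper bound | Lower bound | Steps | Theorem |
|---|---|---|---|---|---|
| 1 | $\frac{t^2-1}2-\log t$ | $n$ | $N^{1-\eta}$ | arbitrary | 6.4 |
| 2 | $\frac{t^2-1}2+\frac{t^{1-q}-1}{q(q-1)}-\frac{q-1}q(t-1)$ | $n^{\frac{q+1}{2q}}$ | $N^{\frac{q+1}{2q}}$ | bounded | 7.3 |
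| 3 | $\frac{t^2-1}2+\frac{(e-1)^2}{e(e^t-1)}-\frac{e-1}e$ | $n^{3/4}$ | $N^{3/4}$ | bounded | 7.3 |
| 4 | $\frac12(t-\frac1t)^2$ | $n^{2/3}$ | $N^{2/3}$ | bounded | 7.3 |
| 5 | $\frac{t^2-1}2+e^{1/t-1}-1$ | $\sqrt n\log^2n$ | $\sqrt N$ | bounded | 7.3 |
| 6 | $\frac{t^2-1}2-\int_1^te^{1/y-1}\,dy$ | $\sqrt n\log^2n$ | $\sqrt N$ | bounded | 7.3 |
| 7 | $\frac{t^2-1}2+\frac{t^{1-q}-1}{q-1}$ | $n^{\frac{q+1}{2q}}$ | $N^{\frac{q+1}{2q}}$ | bounded | 7.3 |
| 8 | $t-1+\frac{t^{1-q}-1}{q-1}$ | $n$ | $n$ | bounded | 7.4 |
| 9 | $\frac{t^{1+p}-1}{1+p}-\log t,\ 0\le p\le1$ | $n$ | $N^{1-\eta}$ | arbitrary | 6.4 |
| 10 | $\frac{t^{1+p}-1}{1+p}+\frac{t^{1-q}-1}{q-1},\ 0\le p<1$ | $n^{\frac{p+q}{q(1+p)}}$ | $n^{\frac{p+q}{q(1+p)}}$ | bounded | 7.4 |

## 8. Concluding remarks

One explicit family of triangular LCPs shows how little room the large-update bounds of Lesaja and Roos leave.

- For monotone LCPs, the worst-case gap between large and small updates is real. With the classical direction and any positive step sizes, large updates can require $n^{1-\eta}$ steps. On the same problems, $O(\sqrt n\log n\log\frac n\epsilon)$ default steps suffice for $\psi_7$ with $q=\frac12\log n$ [7]. Changing the kernel thus achieves something that no line search can.
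- For logarithmic barrier terms, the factors $1+2\kappa$ and $n$ are needed simultaneously, up to an arbitrarily small loss in the exponent, whenever $\kappa$ is polynomially bounded in $n$. In particular, the square-root dependence on $\kappa$ in [8] does not extend to this large-update method.
- For bounded steps and fixed kernel parameters, all ten exponents of $n$ are sharp.

Several questions remain. For barrier terms steeper than the logarithm we have not treated unrestricted steps, such as exact line search, and our lower bounds are not linear in $\kappa$. We have not shown that the factor $\log\frac n\epsilon$ is needed together with the polynomial factor. Our matrices are not skew-symmetric, so the results do not settle the corresponding question for linear optimization. Finally, the bounds are asymptotic and make no claim about problems of practical size.

## REFERENCES

[1] W. Ai and S. Zhang, *An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP*, SIAM J. Optim., 16 (2005), pp. 400–417.

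[2] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom., 2 (2018), pp. 140–178.

[3] Y. Q. Bai, M. El Ghami, and C. Roos, *A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization*, SIAM J. Optim., 15 (2004), pp. 101–128.

[4] A. Ben-Tal and A. Nemirovski, *On polyhedral approximations of the second-order cone*, Math. Oper. Res., 26 (2001), pp. 193–205.

[5] A. Deza, E. Nematollahi, and T. Terlaky, *How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds*, Math. Program., 113 (2008), pp. 1–14.

[6] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Comput. Sci. 538, Springer, Berlin, 1991.

[7] G. Lesaja and C. Roos, *Unified analysis of kernel-based interior-point methods for $P_*(\kappa)$-linear complementarity problems*, SIAM J. Optim., 20 (2010), pp. 3014–3039.

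[8] H. Ma, L. A. Végh, and A. Vladu, *Newton steps are faster for linear complementarity problems*, preprint, arXiv:2611.07815, 2026.

[9] K. G. Murty, *Computational complexity of complementary pivot methods*, Math. Programming Stud., 7 (1978), pp. 61–73.

[10] M. Mut and T. Terlaky, *A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes*, preprint, Optimization Online, 2014.

[11] J. Peng, C. Roos, and T. Terlaky, *Self-Regularity: A New Paradigm for Primal-Dual Interior-Point Algorithms*, Princeton University Press, Princeton, NJ, 2002.

[12] M. J. Todd and Y. Ye, *A lower bound on the number of iterations of long-step primal-dual linear programming algorithms*, Ann. Oper. Res., 62 (1996), pp. 233–252.
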